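# Networks That Are Proportional to Their Own Edge Centrality Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge centrality matrix (ECM) of a linear network records the first-order effect of each edge on a Gramian-based controllability metric. This paper asks which networks have an ECM proportional to their adjacency matrix, and calls them *self-central*. We treat stable, controllable, discrete-time networks with $n$ nodes and $m<n$ orthonormal inputs over an infinite horizon, allowing signed weights and self-loops. For one input, we classify the self-central networks of every metric $\operatorname{tr}f(W)$ with $f$ smooth and $f'>0$. All of them are similar to stem-bud networks. For the log-det and the trace inverse, every stable stem-bud network arises in this way.

Self-central networks are the critical points of the metric under a budget on the sum of squared weights. We show that, at every budget, this nonconvex design problem has at most one local optimum up to orthogonal changes of coordinates, provided $n>3m$ (log-det) or $n>4m$ (trace inverse). The only candidate is a union of $m$ directed lines of nearly equal lengths. It is globally optimal for budgets below one and, for the trace inverse, whenever its weights are at most $1-(\log d)/d$, where $d=\lceil n/m\rceil$.

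## I. Introduction

Edge centrality tells a designer where additional weight improves a network the most. When the total weight is limited, following this advice stops helping once every edge, present or absent, has a centrality proportional to the weight it already carries. This paper studies the networks at which that happens.

### Literature review

Chanekar and Cortés [1] introduce the ECM and determine its sparsity pattern for stem-bud networks, a class they select because its Gramians are diagonal [2]. They observe that the ECM of a directed line or ring has the same pattern as the adjacency matrix. This observation prompts our question. Related sensitivity analyses treat finite edge modifications [3] and edge flows [4].

Edge weights have been designed for Gramian metrics through sequences of convex relaxations [5], and through ECM-guided numerical optimization under a Euclidean budget [6]. Optimality conditions for budgeted networks with other objectives appear in [7], and directed lines are known to be extremal for a related memory criterion [8]. We are not aware of an earlier description of the critical points or local optima of Gramian metrics over all topologies. The lower bounds on control energy in [9], [10] involve the eigenvalues of the adjacency matrix and the conditioning of its eigenvectors. Ours involves only the sum of squared weights.

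Several of our tools are borrowed. The gradient formula in Section II is standard in linear-quadratic control [11]. Identities between $AA^\top$ and $A^\top A$ of the kind used in Section III occur for norm-balanced realizations [12]. The second variation in Lemma V.1 is Brockett's [13], here subject to a constraint. Proposition V.4 refines the low-rank comparison behind the decay bounds of [14].

### Statement of contributions

Throughout, the inputs are orthonormal and the ECM is that of a stable, controllable network over an infinite horizon.

First, we classify the self-central networks with one input. Each is similar to a stem-bud network, and the converse holds for the log-det and the trace inverse. The class chosen in [1] for tractability is thus singled out by the ECM itself. With several inputs and these two metrics, self-central networks with $\|A\|_2^2<1-1/d$ are unions of lines in suitable orthonormal coordinates.

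Second, we prove that budgeted design has at most one local optimum, up to such coordinates. This holds at every budget, when $n>3m$ for the log-det and $n>4m$ for the trace inverse.

Third, we bound from below the budget needed to produce a given Gramian spectrum. This yields ranges of budgets on which the lines are locally or globally optimal.

### Notation

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $e_k$ for the canonical unit vectors. The eigenvalues of an $n\times n$ symmetric matrix are $\lambda_1\ge\dots\ge\lambda_n$, with $\lambda_k=0$ for $k>n$. We set $[X,K]=XK-KX$ and $x_+=\max(x,0)$. The eigenvalue inequalities of Weyl and Cauchy are used as in [15].

## II. Problem Statement

A *network* is a pair $(A,B)$ with dynamics $x(t+1)=Ax(t)+Bu(t)$. The entry $a_{ji}\in\mathbb R$ is the weight of the edge $i\to j$, and self-loops are allowed. We assume $B\in\mathbb R^{n\times m}$, $m<n$ and $B^\top B=I$, as is the case when the inputs act on distinct nodes. Put $\Pi=BB^\top$ and $d=\lceil n/m\rceil$.

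The network is *admissible* if it is controllable and $A$ has spectral radius less than one. It is *similar* to $(SAS^{-1},SB)$ for invertible $S$, and *isometric* to $(UAU^\top,UBR)$ for orthogonal $U,R$.

The Gramian at horizon $T$ is $W_T=\sum_{t<T}A^t\Pi (A^t)^\top$, and $W=W_\infty$. A *metric* is a function $F=\operatorname{tr}f(W)$, with $f$ smooth on $(0,\infty)$ and $f'>0$. Let $\varphi(w)=wf'(w)$, and call the metric *equalizing* if $\varphi$ is nonincreasing. The log-det has $\varphi=1$, and the trace inverse $F=-\operatorname{tr}W^{-1}$ has $\varphi(w)=1/w$. Both are equalizing, whereas the trace is not.

With $P=f'(W)$, the ECM of [1] over an infinite horizon is

$$\Theta=\sum_{t\ge1}\sum_{s=0}^{t-1}(A^s)^\top PA^t\,\Pi\,(A^{t-1-s})^\top=QAW,$$

where

$$W=AWA^\top+\Pi,\qquad Q=A^\top QA+P. \tag{1}$$

The gradient of $F$ with respect to $A$ is $2\Theta$.

An admissible network is **self-central** if $\Theta=\mu A$ for a scalar $\mu$. Since $A\neq0$, we have $\operatorname{tr}(A^\top QAW)>0$, and so $\mu>0$. Self-central networks are exactly the critical points of the design problem

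$$\text{maximize } F \text{ over admissible } A \text{ with } \|A\|_F^2=c, \tag{2}$$

in which $B$ and the budget $c>0$ are fixed. These notions are invariant under isometry. Our goal is to describe the self-central networks and to decide which of them are optimal.

## III. Chain Structure of Self-Central Networks

We first show that self-centrality forces $A$ to move eigenvectors of the Gramian along chains.

**Lemma III.1** *(Commutation relations).* Let $(A,B)$ be admissible, $\mu>0$ and $\pi(w)=\varphi(w)/\mu$. Then $\Theta=\mu A$ if and only if some $G\succ0$ satisfies

$$AW=GA,\qquad A^\top A=G^{-1}W-\pi(W). \tag{3}$$

In that case $G$ commutes with $W$ and $\Pi$, and

$$AA^\top=G^{-1}(W-\Pi). \tag{4}$$

*Proof.* If $\Theta=\mu A$, take $G=\mu Q^{-1}$. Then $AW=GA$ and $\mu A^\top A=A^\top QAW=(Q-P)W$. Conversely, (3) gives $A^\top G^{-1}A=A^\top AW^{-1}=G^{-1}-P/\mu$. Hence $Q=\mu G^{-1}$ by (1), and $\Theta=\mu A$. Finally, $GAA^\top=AWA^\top=W-\Pi$. The commutation follows from the symmetry of $A^\top A$ and $AA^\top$. ∎

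A *joint eigenvector* is a unit eigenvector of both $W$ and $G$. Its *level* is its eigenvalue for $W$. A *chain* is a sequence of joint eigenvectors $u_1,\dots,u_\ell$, together with numbers $w_0,\dots,w_\ell>0$ and $r_0>\dots>r_\ell\ge0$, such that

$$\begin{gathered}Wu_k=w_ku_k,\qquad Gu_k=w_{k-1}u_k,\qquad A^\top Au_k=r_ku_k,\\ r_{k-1}=w_k/w_{k-1},\qquad r_k=r_{k-1}-\pi(w_k)\end{gathered} \tag{5}$$

for $1\le k\le\ell$, and $Au_k=\sqrt{r_k}\,u_{k+1}$ for $k<\ell$. We call $u_1$ the *head*. The chain is *open* if $Au_\ell=0$, in which case

$$r_k=\textstyle\sum_{i>k}\pi(w_i). \tag{6}$$

**Proposition III.2** *(Construction of chains).* Consider a self-central network, a subspace $Z\subseteq\ker B^\top$, and an orthonormal set of joint eigenvectors orthogonal to $Z$. Starting from each of them, set $u_{k+1}=Au_k/\|Au_k\|$ for as long as $Au_k$ is a nonzero vector of $Z$. This produces finite chains, whose vectors are together orthonormal.

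*Proof.* Suppose $Wu_k=w_ku_k$ and $Gu_k=w_{k-1}u_k$. Then (3) gives $A^\top Au_k=r_ku_k$, with $r_k$ as in (5). If $u_{k+1}$ is defined, then $Gu_{k+1}=w_ku_{k+1}$ and $AA^\top u_{k+1}=r_ku_{k+1}$. Since $\Pi u_{k+1}=0$, (4) gives $Wu_{k+1}=r_kw_ku_{k+1}$. The process stops because the $r_k$, $k\ge1$, are strictly decreasing eigenvalues of $A^\top A$.

Each head is orthogonal to every other vector constructed. Moreover, $A$ maps orthogonal eigenvectors of $A^\top A$ to orthogonal vectors. Orthogonality follows by induction. ∎

A *union of lines* consists of $m$ disjoint directed lines, possibly single nodes, each with an input at its first node.

**Theorem III.3** *(Self-central networks of small norm).* Consider a self-central network for an equalizing metric. Suppose that $\|A\|_2^2<1-1/d$, or that $\|A\|_F<1$ and $n\ge m+2$. Then the network is isometric to a union of lines.

*Proof.* Let $w^*=\lambda_1(W)$ and $s_k=\lambda_k(A^\top A)$. By (3) and (4),

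$$AA^\top+G^{-1}\Pi=A^\top A+\pi(W)\succeq A^\top A+\pi(w^*)I.$$

As $G^{-1}\Pi$ has rank $m$, Weyl's inequality gives $s_k\ge s_{k+m}+\pi(w^*)$ for $k\le n-m$. Hence $s_1\ge(d-1)\pi(w^*)$, and $s_2\ge\pi(w^*)$ if $n\ge m+2$.

Suppose $w^*>1$, and let $u$ be a joint eigenvector of level $w^*$ with $Gu=gu$. By (1), $A^\top u\ne0$. By (3), $WA^\top u=gA^\top u$, so $g\le w^*$. Therefore $s_1\ge w^*/g-\pi(w^*)\ge1-\pi(w^*)$. It follows that $s_1\ge1-1/d$, and that $s_1+s_2\ge1$ if $n\ge m+2$. This contradicts the hypothesis.

Thus $W\preceq I$, and (1) forces $A^\top B=0$ and $WB=B$. Apply Proposition III.2 with $Z=\ker B^\top$ and with heads spanning the range of $B$. This gives $m$ open chains. Their span is $A$-invariant, so it is $\mathbb R^n$ by controllability. ∎

## IV. Self-Central Networks with a Single Input

For $B=b\in\mathbb R^n$, no assumption on the norm is needed. We begin by describing the networks that occur.

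Let $p$ be a probability vector with $p_n>0$, and put $t_k=p_{k+1}+\dots+p_n$. The *line model* has a further parameter $\omega>0$. Its input is $b=e_1$, and its only weights are $a_{k+1,k}=\sqrt{t_k/\omega}$. For this model we set $L=\delta=0$.

The *loop model* has further parameters $L\in\{1,\dots,n\}$ and $0<|\Lambda|<1$. Put

$$\delta=\frac{\Lambda^2(1-t_L)}{1-\Lambda^2},\qquad \omega=\prod_{k=0}^{L-1}(t_k+\delta)^{1/L}. \tag{7}$$

Its input is $b=\sqrt{(1-\Lambda^2)(1+\delta)}\,e_1-\Lambda\sqrt{t_L}\,e_{L+1}$, the last term being absent if $L=n$. Its only weights are

$$a_{1L}=\Lambda\sqrt{\frac{1+\delta}{\omega}},\qquad a_{k+1,k}=\frac1{\sqrt\omega}\begin{cases}\sqrt{t_k+\delta},&k<L,\\ \sqrt{(1-\Lambda^2)t_L},&k=L,\\ \sqrt{t_k},&k>L.\end{cases}$$

The weights around its cycle multiply to $\Lambda$, so its characteristic polynomial is $z^{n-L}(z^L-\Lambda)$.

Substitution in (1) shows that both models are admissible, with $W=\operatorname{diag}(w_1,\dots,w_n)$ given by

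$$w_1=1+\delta,\qquad \frac{w_{k+1}}{w_k}=\begin{cases}(t_k+\delta)/\omega,&k<L,\\ t_k/\omega,&k\ge L.\end{cases} \tag{8}$$

In the loop model, $w_L=\omega$ and $w_{L+1}=t_L$.

**Theorem IV.1** *(Classification for a single input).* For any metric, an admissible single-input network is self-central if and only if it is isometric to a line or loop model that satisfies

$$p_k=\frac{\varphi(w_k)}{\sum_i\varphi(w_i)},\qquad k=1,\dots,n. \tag{9}$$

*Proof.* Consider a model that satisfies (9). Take $G=\operatorname{diag}(\omega,w_1,\dots,w_{n-1})$ and $\mu=\omega\sum_i\varphi(w_i)$, so that $\pi(w_k)=p_k/\omega$. Every edge $k\to j$ has $G_{jj}=w_k$, hence $AW=GA$. Let $\delta_k=\delta$ for $k\le L$ and $\delta_k=0$ otherwise. The matrices $A^\top A$ and $G^{-1}W$ are diagonal, with entries $(t_k+\delta_k)/\omega$ and $(t_{k-1}+\delta_k)/\omega$. Thus (3) holds.

Conversely, let $(A,b)$ be self-central. Since $G$ commutes with $bb^\top$, we have $Gb=\omega b$ for some $\omega>0$. Apply Proposition III.2 with heads spanning $E=\ker(G-\omega I)$ and with $Z=E^\perp$. Every chain has $w_0=\omega$. If a chain is not open, then $Au_\ell$ is an eigenvector of $G$ outside $E^\perp$. Hence $Au_\ell\in E$ and $w_\ell=\omega$, and we say that the chain *returns*.

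The chains span an $A$-invariant subspace containing $b$, so they form a basis. Restricting (1) to $E$ gives

$$W|_E=bb^\top+\textstyle\sum zz^\top, \tag{10}$$

where the sum runs over the mutually orthogonal vectors $z=\sqrt\omega\,Au_\ell$ of the returning chains.

At most one chain is open, because controllability gives $\dim\ker A\le1$. We claim that at most one chain returns. A returning chain has $r_0\cdots r_{\ell-1}=w_\ell/w_0=1$. Its ratios decrease strictly, so $r_0\ge1>r_\ell$. Its head therefore has level at least $\omega$, while $\|z\|^2=\omega r_\ell<\omega$. If two chains returned, the span of their heads would contain a unit vector $x\perp b$. This vector has $x^\top Wx\ge\omega$, whereas (10) gives $x^\top Wx<\omega$.

Relabel the basis so that $u_1,\dots,u_L$ is the returning chain and $u_{L+1},\dots,u_n$ is the open one. Either may be absent. Let $w_k$ be the level of $u_k$, and define $p_k=\omega\pi(w_k)$ and $t_k=\sum_{i>k}p_i$. By (6), the head of the open chain has level $t_L$, and $\|Au_k\|^2=t_k/\omega$ for $k>L$. If $L=0$, then $b=\pm u_1$ and (10) gives $t_0=1$. This is a line model satisfying (9).

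If $L\ge1$, put $\delta=w_1-t_0$. By (5), the returning chain has $r_k=(t_k+\delta)/\omega$ for $0\le k\le L$. The trace of (10) reads $w_1+t_L=1+t_L+\delta$. Hence $t_0=1$, which is (9). The identity $r_0\cdots r_{L-1}=1$ is the formula for $\omega$ in (7).

The number $\Lambda=u_1^\top z/\sqrt{w_1}$ is the product of the weights around the cycle, so $|\Lambda|<1$ by stability. For $L<n$, Lemma A.1 applied to (10) gives the formula for $\delta$ in (7). It also gives the expressions for $b$ and $Au_L$ in the loop model, up to the signs of the input and of the open chain. For $L=n$, the same follows from the scalar equation $w_1=1+\Lambda^2w_1$. If $\Lambda=0$, these expressions reduce to a line model. ∎

A *stem-bud network* has input $e_1$, nonzero weights $a_{k+1,k}$, and at most one further weight $a_{yn}$. We include the self-loop case $y=n$. Its characteristic polynomial is $z^{n-L}(z^L-\Lambda)$, where $L=n-y+1$ is the length of the bud and $\Lambda$ is the product of its weights. Lines have $\Lambda=0$ and rings have $L=n$.

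**Corollary IV.2** *(Self-central networks and stem-bud networks).* For a single input, the following hold.

1. For any metric, every self-central network is similar to a stable stem-bud network.
2. For an equalizing metric, every stable stem-bud network is similar to a self-central network. For the log-det and $\Lambda\ne0$, the latter is unique up to isometry.
3. For the trace, every self-central network is isometric to a line or a ring.

*Proof.* Controllable single-input pairs with the same characteristic polynomial are similar. This gives part 1.

Next we note that, in a loop model,

$$w_1,\dots,w_{L-1}\ \ge\ w_L=\omega\ \ge\ w_{L+1}\ge\dots\ge w_n. \tag{11}$$

Indeed, the numbers $(t_k+\delta)/\omega$, $0\le k<L$, are nonincreasing with product one. Their partial products are thus at least one, and the last of them is at most one. Now (11) follows from (8). In a line model with $\omega=1$, the smallest level is also $w_n$.

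For part 2, fix $(L,\Lambda)$, or take line models with $\omega=1$ if $\Lambda=0$. The right side of (9) is a continuous function of $p$ on the compact convex set of probability vectors with $p_n\ge1/n$. It maps this set into itself, because $\varphi(w_n)$ is the largest of the $\varphi(w_k)$. Brouwer's theorem provides a solution of (9). For the log-det, (9) says $p_k=1/n$, which gives uniqueness.

For part 3, consider a loop model with $L<n$ and $\varphi(w)=w$. Then (8) and (9) give $w_n/w_{n-1}=w_n/(\omega\operatorname{tr}W)$. Hence $w_{n-1}=\omega\operatorname{tr}W>\omega$, contradicting (11). ∎

**Remark IV.3** *(A related matrix model).* For the log-det, (3) and (4) imply $\mu(AA^\top-A^\top A)=I-n\,bb^\top$. This is the constraint of the matrix model in [16], where the line and ring with $p_k=1/n$ already appear as solutions. •

## V. Network Design under a Weight Budget

We return to $m$ inputs and ask which self-central networks are optimal. We first define the candidate.

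Let the metric be equalizing. Given levels $w_1=\dots=w_m=1$ and $w_{m+1},\dots,w_n>0$, place the inputs at nodes $1,\dots,m$ and give each edge $k\to k+m$ the weight $\sqrt{w_{k+m}/w_k}$. The result is a union of lines whose lengths differ by at most one, and its Gramian is $\operatorname{diag}(w_k)$.

In the variables $y_k=\log(w_{k+m}/w_k)$, the metric is concave and increasing, and the budget $\sum_ke^{y_k}$ is strictly convex. Also, $F\to-\infty$ if some $y_k\to-\infty$ at bounded budget. This family therefore contains exactly one critical point of budget $c$, which we denote by $A_c$. It maximizes $F-\mu_c\|A\|_F^2$ over the family for some $\mu_c>0$, and it satisfies

$$\mu_c\,a_{k+m,k}^2=\textstyle\sum_{j\ge1,\ k+jm\le n}\varphi(w_{k+jm}). \tag{12}$$

For the log-det, each squared weight of $A_c$ is thus proportional to the number of nodes downstream of the edge.

### A. Uniqueness of the Local Maximizer

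In this subsection, $(A,B)$ is a local maximizer of (2), not necessarily strict. It is self-central. Along any smooth curve of networks through it, the second-order necessary condition gives

$$F'(0)=0\quad\Longrightarrow\quad(\mu\|A\|_F^2-F)''(0)\ge0. \tag{13}$$

The curve may move $B$, since a smooth family of isometries makes $B$ constant.

Define

$$N=\begin{pmatrix}AW^{1/2}&B\end{pmatrix},\qquad X=N^\top N,\qquad D=\operatorname{diag}(W,\,B^\top GB).$$

Then $NN^\top=W$ and $GN=ND$. Hence $X$ commutes with $D$, and its eigenvalues are those of $W$ together with $m$ zeros.

Let $V=\{0\}\times\mathbb R^m$ and $S=X-I$, so that $SV\perp V$. The subspace $V_0=V\cap\ker S$ is invariant under $X$ and $D$. For $\omega>0$, put

$$H_\omega=\ker(D-\omega I)\cap V_0^\perp,\qquad V_\omega=H_\omega\cap V,\qquad m_\omega=\dim V_\omega.$$

Then $H_\omega=(\ker(W-\omega I)\times\{0\})\oplus V_\omega$. We write $n_\omega=\dim\ker(W-\omega I)$.

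The eigenvalues of $X$ on $H_\omega$, with multiplicity, are the *successors* of $\omega$. Let $\nu_\omega^+$ and $\nu_\omega^-$ count those above and below one. We have

$$\nu_\omega^+\ge m_\omega,\qquad\nu_\omega^-\ge m_\omega. \tag{14}$$

Otherwise, some nonzero $y\in V_\omega$ would lie in a spectral subspace on which $S$ is semidefinite. Then $y^\top Sy=0$ would force $y\in V_0$. In particular, $n_\omega\ge m_\omega$.

For $\omega>\omega'$, an *inversion* is a pair formed by a successor $x$ of $\omega$ and a successor $x'$ of $\omega'$ with $x<x'$.

**Lemma V.1** *(Inversions at a local maximizer).* Let $\omega>\omega'$. Every inversion satisfies $x<1<x'$. If $\nu^+_{\omega'}>0$, then $\nu_\omega^-=m_\omega$.

*Proof.* There are $\nu_\omega^-\nu_{\omega'}^+$ inversions with $x<1<x'$. By (14), both claims follow once we show that there are at most $m_\omega m_{\omega'}$ inversions in all.

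Suppose there are more. Take orthonormal eigenbases $(h_a)$ of $X$ on $H_\omega$ and $(h'_b)$ on $H_{\omega'}$, with eigenvalues $x_a$ and $x'_b$. Consider the matrices

$$K=\textstyle\sum\kappa_{ab}\,(h_ah_b'^\top-h'_bh_a^\top),$$

summed over the inversions. Requiring the compression of $[X,K]$ to $V_1=V\cap V_0^\perp$ to vanish imposes $m_\omega m_{\omega'}$ linear conditions. Some $K\neq0$ therefore satisfies them.

Let $\Psi(U)$ be the compression of $U^\top XU$ to $V_1$, for orthogonal $U$ fixing $V_0$ pointwise. This map into the symmetric forms on $V_1$ is a submersion at $I$. Indeed, a symmetric $Y$ supported on $V_1$ and orthogonal to the image of the derivative satisfies $SY=YS$. The two sides have ranges in $V^\perp$ and $V$, so $SY=0$. Since $S$ is injective on $V_1$, we get $Y=0$.

Hence there is a smooth curve $U(\tau)$ with $U(0)=I$, $U'(0)=K$ and $\Psi(U(\tau))=I$. Define a curve of networks by

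$$\begin{pmatrix}A(\tau)W^{1/2}&B(\tau)\end{pmatrix}=NU(\tau).$$

For small $\tau$, they are admissible, with orthonormal inputs and Gramian $W$. Thus $F$ is constant. Up to an additive constant, $\|A(\tau)\|_F^2=\operatorname{tr}(D^{-1}U^\top XU)$. This function of $U$ is critical at $I$, because $X$ commutes with $D$. Its second derivative along the curve is therefore

$$\operatorname{tr}\big(D^{-1}[[X,K],K]\big)=2\Big(\frac1{\omega'}-\frac1\omega\Big)\sum\kappa_{ab}^2(x_a-x'_b)<0,$$

which contradicts (13). ∎

The next result handles vectors of equal level.

**Lemma V.2** *(Equal levels at a local maximizer).* If $A^\top$ does not vanish on $\ker(W-wI)$, then $A^\top A$ is a multiple of the identity on this eigenspace.

*Proof.* Let $R$ be a rotation of the eigenspace, close to $I$ and extended by the identity. Then $AR$ has the same Gramian and norm as $A$. It is thus also a local maximizer, and satisfies (3) with some $G'$ and $\pi'$. From $G'AR=ARW=GAR$, the matrices $G$ and $G'$ agree on the range of $A$. Both commute with $W$, so they also agree on the projection of that range onto $\ker(W-wI)$.

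This projection is a nonzero $G$-invariant subspace. Fix a joint eigenvector $u$ in it. By (3) for $AR$, the vector $Ru$ is an eigenvector of $A^\top A$. As this holds for every $R$ near $I$, the claim follows. ∎

We can now state the main result of this section.

**Theorem V.3** *(At most one local maximizer).* Let the metric be the log-det with $n>3m$, or the trace inverse with $n>4m$. For every $c>0$, every local maximizer of (2) is isometric to $A_c$.

*Proof.* We proceed in four steps.

*Step 1 (Levels above one).* We claim that the successors of each eigenvalue $\omega>1$ of $W$ are $n_\omega$ copies of $\omega$ and $m_\omega$ numbers below one. Assume this for all larger eigenvalues. Then no successor of $\omega$ exceeds $\omega$, and $\omega$ is not a successor of a larger eigenvalue.

Suppose $\omega$ is a successor of a smaller eigenvalue. Lemma V.1 then gives $\nu_\omega^-=m_\omega$ and excludes successors of $\omega$ in $[1,\omega)$. So $n_\omega$ successors of $\omega$ equal $\omega$, and $X$ has this eigenvalue more than $n_\omega$ times, which is impossible. Hence all $n_\omega$ copies are successors of $\omega$, and (14) completes the induction.

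It follows that levels $\omega\le1$ have no successors above one. By (14), they have $m_\omega=0$.

*Step 2 (Decomposition into strands).* Up to normalization, $N$ sends an eigenvector of $X$ in $H_\omega$ with eigenvalue $x>0$ to a joint eigenvector of level $x$ on which $G=\omega$. It also preserves orthogonality between eigenvectors of $X$. For $\omega>1$, Step 1 thus gives $G=\omega I$ on $\ker(W-\omega I)$. By (3),

$$X|_{H_\omega}=\begin{pmatrix}\eta I&C\\C^\top&I\end{pmatrix},\qquad\eta=\omega(1-\pi(\omega))<\omega.$$

A singular value decomposition of $C$ splits this matrix into $m_\omega$ blocks of size two with diagonal $(\eta,1)$, and $n_\omega-m_\omega$ scalars $\eta$. Each block has the eigenvalue $\omega$ at most once. Hence $n_\omega=m_\omega$, and each block has eigenvalues

$$w_0=\omega,\qquad w_1=1-w_0\,\pi(w_0). \tag{15}$$

Its eigenvectors yield a joint eigenvector $u_0$ of level $w_0$ and, if $w_1>0$, a joint eigenvector $u_1$ of level $w_1$.

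Let $Z=\sum_{\omega\le1}NH_\omega$. Then $B^\top Z=0$, because these $H_\omega$ are $X$-invariant and orthogonal to $V$. Apply Proposition III.2, taking as heads the vectors $u_1$ and a basis of joint eigenvectors of $NV_0$. The latter have level one, and we call them *sources*.

If a chain vector $u$ has level $w\le1$, then $Au\in Z$, and $(u,0)\in H_w$ is an eigenvector of $X$ with eigenvalue $w\|Au\|^2$. Thus the next level is a successor of $w$ and is at most one. In particular, all the chains are open.

A *strand* is either the chain of a source, or a vector $u_0$ followed by the chain of its $u_1$, if any. There are $\dim V_0+\sum_\omega m_\omega=m$ strands. Their span is $A$-invariant and contains the range of $B$, so they form an orthonormal basis. Number the levels of each strand from zero, and extend them by zeros after its end. For any two strands,

$$w_k\ge w'_j\quad\Longrightarrow\quad w_{k+1}\ge w'_{j+1}, \tag{16}$$

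unless both positions are sources. This is trivial if $w'_j=0$, and follows from Lemma V.1 if $w_k>w'_j>0$. For equal levels above one, it follows from (15). For equal levels in $(0,1]$, it follows from Lemma V.2. That lemma applies because a chain vector other than a source lies in the range of $A$ or has level in $(0,1)$, and in the latter case (1) gives $A^\top u\neq0$.

*Step 3 (No level exceeds one).* Suppose $w_0=\lambda_1(W)>1$, with multiplicity $q$. By (15) and (5), the $q$ strands that start at this level have the same levels $w_0>1>w_1>\dots>w_\ell$. By (16), no strand is longer, so $\ell+1\ge d$.

Each of the $q$ corresponding blocks is spanned by unit vectors $(x_i,0)$ and $(0,y_i)$. On the plane of its vectors $u_0,u_1$, we have

$$\operatorname{diag}(w_0,w_1)=z_iz_i^\top+b_ib_i^\top,\qquad z_i=\sqrt{w_0}\,Ax_i,\quad b_i=By_i.$$

Lemma A.1 describes $z_i$ and $b_i$, with $\Lambda^2=(w_0-1)/(w_0-w_1)\in(0,1)$. Its formulas are smooth in $(w_0,w_1)$.

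We may therefore vary the common levels $w_0,\dots,w_\ell$ freely near their values. We redefine $Ax_i$ and $By_i$ by those formulas, give the chain edges the weights $\sqrt{w_{k+1}/w_k}$, and leave the rest of the network unchanged. The inputs remain orthonormal. Equation (1) holds with the new levels, since the $x_i$ and the $q$ vectors $u_0$ span the same eigenspace. Up to additive constants,

$$F=q\sum_{k=0}^\ell f(w_k),\qquad\|A\|_F^2=q\Big(-\frac1{w_0}+\sum_{k=1}^\ell\frac{w_k}{w_{k-1}}\Big).$$

Let $\Phi=\sum_{k=0}^\ell\varphi(w_k)$. Let $\bar k$ and $v$ be the mean and variance of the distribution $\varphi(w_k)/\Phi$ on $\{0,\dots,\ell\}$. Equations (6) and (15) give

$$\mu\sum_{k=1}^\ell\frac{w_k}{w_{k-1}}=\Phi\,\bar k,\qquad\frac\mu{w_0}=\Phi.$$

Along the curve $w_k(\tau)=w_ke^{\tau(k-\bar k)}$, we obtain $F'(0)=0$ and

$$(\mu\|A\|_F^2-F)''(0)=q\,\Phi\,(\bar k-\bar k^2+\gamma v),$$

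where $\gamma=0$ for the log-det and $\gamma=1$ for the trace inverse.

For the log-det, $\bar k=\ell/2\ge3/2$, so this expression is negative. For the trace inverse, the distribution is strictly increasing, so $\bar k>\ell/2\ge2$. Lemma A.2 then gives $\bar k-\bar k^2+v\le\frac23\bar k(2-\bar k)<0$. Both cases contradict (13).

*Step 4 (Lengths of the lines).* Every strand now starts at a source, so the network is isometric to a union of lines. For any two strands, $w_0=1\ge w'_1$, and (16) gives $w_k\ge w'_{k+1}$ for all $k$. Their lengths therefore differ by at most one. Up to isometry, the network belongs to the family that defines $A_c$ and is critical within it, so it equals $A_c$. ∎

Under these hypotheses, a ring is never a local maximizer, even though its ECM vanishes on every absent edge [1].

### B. Bounding the Budget Needed for a Given Gramian

To decide when $A_c$ is in fact optimal, we use an inequality that needs neither stability nor an infinite horizon.

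**Proposition V.4** *(Lower bound on the budget).* Consider any network and any horizon for which $W_T$ is finite and positive definite, with eigenvalues $\lambda_k$. Then

$$\|A\|_F^2\ge\sum_{k=1}^n\frac{(\lambda_k-1)_++\min(\lambda_{k+m},1)}{\lambda_k}. \tag{17}$$

*Proof.* The matrix $M=W_T-\Pi$ satisfies $0\preceq M\preceq AW_TA^\top$. Symmetric matrices satisfy $\operatorname{tr}(YY')\ge\sum_k\lambda_k(Y)\lambda_{n+1-k}(Y')$ [15]. Taking $Y=W_T^{1/2}A^\top AW_T^{1/2}$ and $Y'=W_T^{-1}$ gives $\|A\|_F^2\ge\sum_k\lambda_k(M)/\lambda_k$.

Fix $j$. Let $\hat W$ and $\hat\Pi$ be the compressions of $W_T$ and $\Pi$ to the span of the last $n-j+1$ eigenvectors of $M$. Cauchy interlacing gives $\lambda_i(\hat W)\ge\lambda_{i+j-1}$. Also, $\hat\Pi$ has rank at most $m$ and $\lambda_i(\hat\Pi)\le\min(1,\lambda_i(\hat W))$. Hence

$$\sum_{k\ge j}\lambda_k(M)=\operatorname{tr}(\hat W-\hat\Pi)\ge\sum_{k=j}^{j+m-1}(\lambda_k-1)_++\sum_{k\ge j+m}\lambda_k.$$

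The right side is the sum over $k\ge j$ of the numerators in (17). Since $1/\lambda_k$ is positive and nondecreasing, summation by parts completes the proof. ∎

**Theorem V.5** *(Optimality of the lines).* Assume the hypotheses of Theorem V.3, and let $\sigma=\|A_c\|_2$ be the largest weight of $A_c$.

1. If $c<1$, then $A_c$ is a global maximizer of (2).
2. If $\sigma^2<1-1/d$, then $A_c$ is a local maximizer of (2).
3. For the trace inverse, if $\sigma^2+2\sigma^d\le1$, then $A_c$ is a global maximizer of (2). Moreover, no network with $\|A\|_F^2\le c$, stable or not, attains a smaller $\operatorname{tr}W_T^{-1}$ at any horizon.

*Proof.* For part 1, all matrices on the compact sphere $\|A\|_F^2=c$ are stable, and $F\to-\infty$ near the uncontrollable ones. A maximizer thus exists, and Theorem V.3 identifies it.

For part 2, the levels of $A_c$ satisfy $w_k\le\sigma^2<1$ for $k>m$. Equation (12), on the first edge of a longest line, gives $\mu_c\sigma^2\ge(d-1)f'(1)$. Hence $f'(1)<\mu_c(1-\sigma^2)$. For $A$ near $A_c$ we have $\lambda_m\ge1>\lambda_{m+1}$, where the first inequality follows from $W\succeq\Pi$. By (17),

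$$F-\mu_c\|A\|_F^2\le\sum_kf(\lambda_k)-\mu_c\sum_{k\le m}\Big(1-\frac1{\lambda_k}\Big)-\mu_c\sum_k\frac{\lambda_{k+m}}{\lambda_k}.$$

For $k\le m$, the derivative of the right side in $\lambda_k$ is $f'(\lambda_k)-\mu_c(1-\lambda_{k+m})/\lambda_k^2$, which is negative near the spectrum of the Gramian of $A_c$. So the right side does not decrease when $\lambda_1,\dots,\lambda_m$ are replaced by one. It then equals $F-\mu_c\|A\|_F^2$ for a member of the family defining $A_c$, and $A_c$ maximizes that quantity.

For part 3, write $\mu=\mu_c$. Let $J_\ell$ be the minimum of $\operatorname{tr}W^{-1}+\mu\|A\|_F^2$ over single lines with $\ell$ nodes, and let $J_0=0$. The lines of $A_c$ attain these minima. We first show that

$$J_{\ell+1}\le J_\ell+\mu,\qquad0\le\ell<d. \tag{18}$$

Equation (12), on the last edge of a longest line, gives $\mu\ge\sigma^{-2d}$. The hypothesis then yields $\sqrt\mu\,(1-\sigma^2)\ge2$. Hence $\mu\ge4$, which settles $\ell=0$, and $1+\mu\sigma^2\le(\sqrt\mu-1)^2$.

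The levels and squared weights of a minimizing line obey

$$w_1=1,\qquad w_{k+1}=r_kw_k,\qquad r_{k+1}=r_k-\frac1{\mu w_{k+1}},\qquad r_\ell=0.$$

This recursion is increasing in $r_1$ while its terms are positive, so shorter lines have smaller $r_1$. For $1\le\ell\le d$, the minimizing line therefore has trace inverse $\mathcal E=1+\mu r_1\le(\sqrt\mu-1)^2$. Prepend a new input node, joined to the line by an edge of squared weight $\sqrt{\mathcal E/\mu}$. The objective increases by $1+\mu-(\sqrt\mu-\sqrt{\mathcal E})^2\le\mu$, which proves (18).

Now take any network with $W_T\succ0$, and bound $\operatorname{tr}W_T^{-1}+\mu\|A\|_F^2$ from below using (17). The bound splits over the $m$ sequences $\lambda_i,\lambda_{i+m},\dots$, whose lengths are those of the lines of $A_c$. Write one of them as $x_1\ge\dots\ge x_\ell$, with $x_1\ge1$ and $x_{\ell+1}=0$. Let $j$ be the last index with $x_j\ge1$. This sequence contributes at least

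$$\mu j+\frac{1-\mu(1-x_{j+1})}{x_j}+\sum_{k=j+1}^{\ell}\frac{1+\mu x_{k+1}}{x_k}.$$

The expression is affine in $1/x_j\in[0,1]$. At the endpoint $1$, it is at least $\mu(j-1)+J_{\ell-j+1}$. At the endpoint $0$, it is at least $\mu j+J_{\ell-j}$, as one sees by dividing any remaining levels by $x_{j+1}<1$. Both values are at least $J_\ell$ by (18). Summing over the sequences shows that $A_c$ minimizes $\operatorname{tr}W_T^{-1}+\mu\|A\|_F^2$, and the claim follows. ∎

**Remark V.6** *(Range of budgets).* The condition in part 3 holds whenever $\sigma\le1-(\log d)/d$, since then $\sigma^d\le1/d$ and, for $d\ge4$, $1-\sigma^2\ge2/d$. For the log-det with $m$ dividing $n$, (12) gives $\sigma^2=2c/n$, so part 2 covers all $c<(n-m)/2$. For $c>1$, the log-det has no global maximizer. It is unbounded on unions of lines with a terminal self-loop whose weight tends to one. •

## VI. Examples

### A. A Three-Node Self-Central Network

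Take the log-det with $n=3$, $L=2$ and $\Lambda=1/\sqrt3$. Then $\delta=1/3$ and $\omega=2/\sqrt3$, and the loop model is

$$A=\frac1{3\sqrt\omega}\begin{pmatrix}0&2&0\\3&0&0\\0&\sqrt2&0\end{pmatrix},\qquad b=\frac13\begin{pmatrix}2\sqrt2\\0\\-1\end{pmatrix}.$$

The solutions of (1) are $W=\operatorname{diag}(4/3,\omega,1/3)$ and $Q=\operatorname{diag}(3,3/\omega,3)$, so $\Theta=2\sqrt3\,A$. After a rotation that places the input at node 1, the adjacency matrix becomes

$$\frac1{3\sqrt\omega}\begin{pmatrix}0&\sqrt2&0\\2\sqrt2&0&1\\0&2&0\end{pmatrix}.$$

This bidirectional path is similar to a stem-bud network with a bud of length two. It is not isometric to one, because its input is not an eigenvector of its Gramian.

### B. Sharpness of Two Thresholds

Consider the log-det loop models with $L=1$. They are not isometric to lines, and

$$\|A\|_2^2=\frac{1-1/n+\delta}{1+\delta}\longrightarrow1-\frac1n\qquad\text{as }\Lambda\to0.$$

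The constant $1-1/d$ in Theorem III.3 is therefore sharp for $m=1$.

For $n=3$, all these models have $\|A\|_F=1$ and $\det W=4/27$. For $c<1$, a global maximizer exists and is a line by Theorem III.3, so the largest determinant is $4c^3/27$. By continuity, the models form a continuum of non-isometric global maximizers at $c=1$. Hence $n>3m$ cannot be weakened to $n\ge3m$ in Theorem V.3.

## VII. Conclusions

Asking that a network be proportional to its infinite-horizon ECM turns out to be very restrictive. With one input, and for the log-det or the trace inverse, it selects exactly the similarity classes of stable stem-bud networks. With enough nodes per input, the corresponding design problems have no local maximizer other than a union of lines of nearly equal lengths. We have not classified all self-central networks with several inputs. Finite-horizon ECMs and designs restricted to a prescribed set of edges also remain open.

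## Appendix

**Lemma A.1** *(Rank-one splittings of a diagonal matrix).* Let $w,w'>0$, and let $z,b\in\mathbb R^2$ satisfy $\|b\|=1$ and $zz^\top+bb^\top=\operatorname{diag}(w,w')$. Put $\Lambda=z_1/\sqrt w$. Then $(1-\Lambda^2)w+\Lambda^2w'=1$ and, for some signs $\epsilon,\epsilon'$,

$$z=\big(\Lambda\sqrt w,\ \epsilon\sqrt{(1-\Lambda^2)w'}\big)^\top,\qquad b=\epsilon'\big(\sqrt{(1-\Lambda^2)w},\ -\epsilon\Lambda\sqrt{w'}\big)^\top.$$

Conversely, these formulas give a solution whenever $|\Lambda|\le1$ and $(1-\Lambda^2)w+\Lambda^2w'=1$.

*Proof.* The matrix equation says that $\operatorname{diag}(w,w')^{-1/2}\begin{pmatrix}z&b\end{pmatrix}$ is orthogonal. The scalar identity is $\|b\|^2=1$. ∎

**Lemma A.2** *(Variance of a nondecreasing distribution).* A nondecreasing probability distribution on $\{0,\dots,\ell\}$ with mean $\bar k$ has variance at most $\bar k(\bar k+1)/3$.

*Proof.* If $k$ has this distribution, then $Y=\ell-k$ is a mixture of uniform variables on sets $\{0,\dots,j\}$ with $j\le\ell$. Each of them satisfies $\mathbb EY^2\le\frac{2\ell+1}3\,\mathbb EY$, and hence so does $Y$. Put $y=\mathbb EY=\ell-\bar k\le\bar k$. The variance is then at most $y(2\bar k+1-y)/3$. This function is increasing for $y\in[0,\bar k]$ and equals $\bar k(\bar k+1)/3$ at $y=\bar k$. ∎
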